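\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\adv}{\mathcal{A}}
\newcommand{\dd}{\mathcal{D}}
\newcommand{\metric}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}

\title{Exact Adversary-Aware Differential Privacy Bounds\\ for Dependent Records}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounds that turn a differential privacy (DP) parameter into the number of people an attack can expose assume that records are independent. We remove this assumption and determine what protection remains. Take any joint prior, and let $b$ be the rate at which targets can be guessed from a sample covering a fraction $p$ of the population, with the target's own record withheld. We prove that the success rate $s$ of every attack on an $\eps$-DP mechanism satisfies
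\[
\kl_+\!\Big(s\,\Big\|\,\frac{e^\eps b}{1+(e^\eps-1)b}\Big)\le \eps\,\frac{1-p}{p},
\]
where $\kl_+$ is the one-sided binary relative entropy. This is the best possible bound in terms of $(\eps,p,b)$. We also solve the problem for every $f$-DP guarantee. Once $p<1$, the worst case depends on $f$ only through the pure DP parameter that $f$ implies. In particular, Gaussian and approximate DP parameters alone give no protection relative to such a baseline, however small they are. An exact law of the same form holds when a product prior is only approximately correct.
\end{abstract}

\section{Introduction}

Anyone who deploys differential privacy (DP)~\cite{DMNS} has to explain what the chosen parameter prevents. Swanberg, Annamalai, Hayes, Balle and Smith~\cite{SAHBS}, building on~\cite{SNJ}, gave an answer for attacks on many people at once. If a guess about a target is right with prior probability $b$, then after an $\eps$-DP release it is right with probability at most
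\[
\beta_\eps(b)=\frac{e^\eps b}{1+(e^\eps-1)b},
\]
and the number of correct guesses is dominated by a sum of independent coins. They extend this to $f$-DP. One consequence is that $\eps\approx17.8$ keeps the recovery rate of random nine-digit secrets near $5\%$.

These bounds require independent records, a condition that~\cite{SAHBS} regards as inherent to DP. The data that motivate them rarely meet it. Relatives share attributes, emails quote each other, and passwords are reused. The usual responses are to posit a model of the dependence, or to compare the attacker with someone who already knows every other record. The first needs a model that is seldom available. The second becomes vacuous as soon as each record has one duplicate.

Some baseline is needed, because a useful release teaches facts about the population, and such facts help in guessing individuals~\cite{KM11}. A survey is the ordinary way to learn them. We therefore ask: \emph{for an arbitrary prior, how much better can an attack on a DP mechanism do than an analyst who sees the records of a fraction $p$ of the population?}

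\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\bf Reference & \bf Dependence allowed & \bf Baseline knows & \bf Targets\\
\midrule
\cite{SNJ,SAHBS} & none & the prior & many\\
\cite{KS,BCH,KGK} & any, by conditioning & all other records & one\\
\cite{GK} & structured families & the prior & one\\
\midrule
This work & any & a sample of any rate $p$ & many\\
\bottomrule
\end{tabular}
\caption{Settings covered by attack bounds for general DP mechanisms.}
\end{table}

\subsection{Our Contributions}

\paragraph{A Bound for Every Prior.}
Success can exceed $\beta_\eps(b)$ by at most $\eps(1-p)/p$ nats of relative entropy per target (Theorem~\ref{thm:upper}). The bound holds for every dataset size, prior, decomposable metric and way of drawing the sample, with no error term.

\paragraph{The Exact Worst Case for Every $f$-DP Guarantee.}
The bound cannot be improved, and for $p<1$ no finer privacy accounting improves it either (Theorem~\ref{thm:exact}). An $f$-DP guarantee is worth exactly the pure DP guarantee it implies. If the sample is required to be uniformly random, the bound remains asymptotically sharp both for rare secrets and for small $\eps$ (Theorem~\ref{thm:uniform}).

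\paragraph{Approximate Priors.}
Swanberg et al.\ ask what becomes of their bounds when the prior is known only approximately. We give the exact worst case when the error is measured in relative entropy per record (Theorem~\ref{thm:misspec}).

\medskip
Proofs are in Appendices~\ref{app:pure} and~\ref{app:f}. Appendix~\ref{app:related} discusses earlier work and the ideas we take from it.

\section{Background}

Datasets lie in $\cX^n$ and are adjacent if they differ in one record. We write $d$ for Hamming distance. Record, output and guess domains are finite, and no upper bound depends on their sizes. Logarithms are natural.

\begin{definition}[Pure DP~\cite{DMNS} and $f$-DP~\cite{DRS}]
A mechanism $\mech$ is $\eps$-DP if $\mech(a|x)\le e^\eps\mech(a|x')$ for all outputs $a$ and adjacent $x,x'$. It is $f$-DP if, for all adjacent $x,x'$, every test between $\mech(x)$ and $\mech(x')$ with type I error $\alpha$ has type II error at least $f(\alpha)$.
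\end{definition}

As usual, $f:[0,1]\to[0,1]$ is continuous, convex, nonincreasing, at most $1-\alpha$, and symmetric, meaning $f(\alpha)=\inf\{t:f(t)\le\alpha\}$. Define
\[
\eps(f)=\inf\{\eps\ge0: f(\alpha)\ge1-e^\eps\alpha\text{ for all }\alpha\}\in[0,\infty].
\]
If $\eps(f)$ is finite, every $f$-DP mechanism is $\eps(f)$-DP. For Gaussian DP with any positive parameter, and for $(\eps,\delta)$-DP with any $\delta>0$, we have $\eps(f)=\infty$.

Let $\kl(s\|q)=s\ln\frac sq+(1-s)\ln\frac{1-s}{1-q}$. Let $\kl_+(s\|q)$ equal $\kl(s\|q)$ when $s>q$, and $0$ otherwise. Its inverse is
\[
U(q,c)=\max\{s\in[0,1]:\kl_+(s\|q)\le c\}.
\]

\subsection{Threat Modeling}

We use the decomposable success metrics of~\cite{SAHBS}. An attack attempt $z$ scores $\metric(x,z)=\sum_i\ell_i(x_i,z)$, where $\ell_i\in\{0,1\}$. This includes membership inference, attribute inference, and exact or approximate reconstruction. The adversary knows the prior and the mechanism and has unlimited computation.

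\section{A Privacy Leakage Framework for Dependent Records}

\subsection{Generic Attack Game}

The game is that of~\cite{SAHBS}, except that the prior $\dd$ is any distribution on $\cX^n$.
\begin{enumerate}\itemsep0pt
\item Draw $X\sim\dd$.
\item Release $A\sim\mech(X)$.
\item The adversary outputs $Z=\adv(A)$ and scores $\metric(X,Z)$.
\end{enumerate}
Put $s_i=\Pr[\ell_i(X_i,Z)=1]$ and $\bar s=\frac1n\sum_is_i$.

\begin{definition}[Sample baseline]
A \emph{design of rate $p=m/n$} is a random $m$-element set $S\subseteq[n]$, independent of the game, with $\Pr[i\in S]=p>0$ for every $i$. The \emph{baseline} of target $i$ is
\[
b_i=\max_g\ \Pr\big[\ell_i\big(X_i,g(S,X_{S\setminus\{i\}})\big)=1\ \big|\ i\in S\big],
\]
where $g$ ranges over all predictors. Put $\bar b=\frac1n\sum_ib_i$.
\end{definition}

The baseline sees $m-1$ other records and never sees the release. The design is only a device for analysis. The mechanism runs on all $n$ records, and one may use whichever design gives the best bound.

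\subsection{Bounding Pure DP Mechanisms}

\begin{theorem}\label{thm:upper}
Let $\mech$ be $\eps$-DP. For every prior, decomposable metric, adversary and design of rate $p$,
\[
\kl_+\big(\bar s\,\|\,\beta_\eps(\bar b)\big)\ \le\ \frac1n\sum_{i=1}^n\kl_+\big(s_i\,\|\,\beta_\eps(b_i)\big)\ \le\ \eps\,\frac{1-p}{p}.
\]
Moreover, if $v\in[0,1]$ and $\kappa=\Pr[\metric(X,Z)\ge vn]>0$, then
\[
\kl_+\big(v\,\|\,\beta_\eps(\min\{1,\bar b/\kappa\})\big)\le\eps\,\frac{1-p}{p}+\frac{\ln(1/\kappa)}{pn}.
\]
\end{theorem}

At $p=1$ this gives $s_i\le\beta_\eps(b_i)$ for each $i$. For $p<1$ a few targets may be exposed far beyond that level, but all targets share one budget for the excess.

The baseline in Theorem~\ref{thm:upper} is an average, so some samples are allowed to give a target away completely. If the baseline is bounded for every sample, we obtain an exponential tail for each output, as in~\cite{SAHBS}.

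\begin{proposition}\label{prop:tail}
Let $\mech$ be $\eps$-DP, let $a$ be a possible output, and let $z$ be any guess. Suppose that $\Pr[\ell_i(X_i,z)=1\mid X_{S\setminus\{i\}}]\le b$ almost surely, for every set $S$ in the support of a design of rate $p$ and every $i\in S$. Then for all $v\in[0,1]$,
\[
\Pr[\metric(X,z)\ge vn\mid A=a]\le\exp\Big(-n\big[\,p\kl_+(v\|\beta_\eps(b))-\eps(1-p)\big]\Big).
\]
\end{proposition}

\subsection{Encoding Dependence}

\paragraph{Surveys.} In the \emph{uniform design}, $S$ is a uniformly random $m$-set. The baseline learns population patterns, but sees any particular relative or duplicate of the target with probability at most $p$.

\paragraph{Limited independence.} If the records are $m$-wise independent, the sample is useless. Then $b_i=\max_z\Pr[\ell_i(X_i,z)=1]$ is the ordinary prior baseline, and the budget is $\eps(n-m)/m$.

\paragraph{Several data sources.} Suppose the records form $L$ equal groups, with independence inside each group and arbitrary dependence between groups. Take $S$ to be a random group. The baseline is again the ordinary one, and the budget is $(L-1)\eps$.

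\subsection{The Exact Bound for $f$-DP}

Let $W_f(p,b)$ be the supremum of $\bar s$ over all $n$, domains, priors, decomposable metrics, $f$-DP mechanisms, adversaries and designs of rate $p$ with $\bar b\le b$. It is the best bound that can be deduced from $f$, $p$ and $b$.

\begin{theorem}\label{thm:exact}
Let $p\in(0,1)$ be rational, let $b\in(0,1)$, and suppose $\eps=\eps(f)>0$. Then
\[
W_f(p,b)=\begin{cases}U\big(\beta_\eps(b),\ \eps\frac{1-p}{p}\big)&\text{if }\eps<\infty,\\[2pt] 1&\text{if }\eps=\infty.\end{cases}
\]
For $p=1/L$, the supremum is unchanged if the records must form $L$ equal groups, each consisting of independent uniform records, and $S$ is a random group.
\end{theorem}

For independent records the shape of $f$ matters, and rare events of large privacy loss add little to the expected success. Theorem~\ref{thm:exact} shows that under dependence the largest possible loss alone sets the worst case. For example, a mechanism can satisfy Gaussian DP with an arbitrarily small parameter and yet reveal $99\%$ of the nine-digit secrets in a dataset made of two halves, each of which is i.i.d.\ uniform.

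The extremal design samples whole groups. For the uniform design we come close to the same value. Write $\zeta_\eps(b)=\ln(1+(e^\eps-1)b)$, and note that $\zeta_\eps(b)\le e^\eps b$.

\begin{theorem}\label{thm:uniform}
Let $p,b$ be as above, let $\eps\in(0,\eps(f)]$ be finite, and let $W^{\rm unif}_f(p,b)$ be the supremum restricted to the uniform design. Then $W_f^{\rm unif}(p,b)\ge r$ for every $r\in(b,1)$ satisfying
\[
\text{\rm(i)}\ \ \kl(r\|b)<\eps\,\frac{1-p}p
\qquad\text{or}\qquad
\text{\rm(ii)}\ \ \kl(r\|\beta_\eps(b))<\big(\eps-\zeta_\eps(b)\big)\frac{1-p}p.
\]
In case {\rm(i)}, for every fixed $T$, success arbitrarily close to $r$ is also possible against a non-adaptive composition of $T$ mechanisms that are each $(\eps/T)$-DP.
\end{theorem}

The last statement shows that the square-root savings of advanced composition are lost as well.

\subsection{Numerical Comparisons With Prior Work}

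Fix $p<1$ and consider $\eps$-DP with the uniform design. Expanding $\kl$ in Theorem~\ref{thm:upper} and Theorem~\ref{thm:uniform}(i) gives
\begin{align*}
W^{\rm unif}&\sim\frac{\eps(1-p)}{p\ln(1/b)}&&\text{as }b\to0\text{ with }\eps\text{ fixed},\\
W^{\rm unif}-b&\sim\sqrt{2b(1-b)\,\eps(1-p)/p}&&\text{as }\eps\to0\text{ with }b\text{ fixed}.
\end{align*}
The corresponding rates for independent records are $e^\eps b$ and $b(1-b)\eps$. Thus longer secrets still reduce the risk, but only in inverse proportion to their length.

Table~\ref{tab:eps} repeats the nine-digit calibration of~\cite{SAHBS}. By Theorem~\ref{thm:uniform}(ii), the entries are also correct for the uniform design to the precision shown.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Sample rate $p$ & $1$ & $0.99$ & $0.9$ & $0.5$ & $0.1$\\
\midrule
Largest $\eps$ ensuring $\bar s\le0.05$ & $17.8$ & $14.0$ & $5.2$ & $0.80$ & $0.093$\\
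\bottomrule
\end{tabular}
\caption{Pure DP calibration when the baseline at rate $p$ is $10^{-9}$.}\label{tab:eps}
\end{table}

\section{Bounding Attacks Under Approximate Priors}

Suppose risk is assessed with a product model $\dd^0=\dd_1\otimes\dots\otimes\dd_n$, while the data come from $\dd$. The \emph{nominal baseline} is $\frac1n\sum_i\max_z\Pr_{\dd_i}[\ell_i(X_i,z)=1]$.

\begin{theorem}\label{thm:misspec}
Let $\eta>0$, $b\in(0,1)$ and $\eps=\eps(f)>0$. Consider all games with an $f$-DP mechanism, nominal baseline at most $b$, and $\KL(\dd\|\dd^0)\le\eta n$. The supremum of $\bar s$ is $U(\beta_\eps(b),\eta)$ if $\eps<\infty$, and $1$ if $\eps=\infty$.
\end{theorem}

The upper bound is a change of measure applied to~\cite{SAHBS}. The new content is that it is attained for every $f$. A pure DP assessment loses at most $\sqrt{\eta/2}$, by Pinsker's inequality. An assessment based only on Gaussian or approximate DP can fail completely for every $\eta>0$.

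\section{Conclusion}

Pure DP limits attacks on many targets under every prior, once success is compared with what a sample of other people reveals. The price of dependence is $\eps(1-p)/p$ nats per target, and $f$-DP accounting cannot lower it.

\paragraph{Limitations and Future Work.}
For the uniform design our bounds leave a gap at intermediate $b$ and $\eps$. The lower bounds take $n$ large and use engineered priors and inefficient mechanisms. They show what a privacy parameter can certify. They do not show that a particular algorithm, such as DP-SGD, is vulnerable. We do not treat non-decomposable metrics.

\paragraph{Broader Impacts.}
For $p<1$ our guarantees concern the population and allow some individuals to be exposed. The baseline is the success of the best predictor, so a trained predictor can underestimate it.

\appendix

\section{Pure DP Proofs}\label{app:pure}

For $\lambda\ge0$, put $\psi(\lambda,b)=\ln(1+(e^\lambda-1)\beta_\eps(b))$. For every $t\ge0$ the function $\beta_t$ is concave and nondecreasing, and hence so is $\psi(\lambda,\cdot)$. The Chernoff formula for a Bernoulli variable reads
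\begin{equation}\label{eq:dual}
\kl_+(s\|\beta_\eps(b))=\sup_{\lambda\ge0}\{\lambda s-\psi(\lambda,b)\}.
\end{equation}
So the left side is jointly convex in $(s,b)$, nondecreasing in $s$ and nonincreasing in $b$. We also use the variational inequality
\begin{equation}\label{eq:gibbs}
\E_Ph\le\KL(P\|Q)+\ln\E_Qe^h.
\end{equation}

With only an average baseline, the success count need not be dominated by independent coins. The following lemma replaces that domination. It works because the logarithm is taken before averaging over the data.

\begin{lemma}\label{lem:mgf}
Let $\mathcal N$ be an $\eps$-DP mechanism that outputs a guess, and let $X$ have any distribution. Let $c_i=\max_g\Pr[\ell_i(X_i,g(X_{-i}))=1]$. For all $\lambda_i\ge0$,
\[
\E_X\ln\sum_z\mathcal N(z|X)\,e^{\sum_i\lambda_i\ell_i(X_i,z)}\le\sum_i\psi(\lambda_i,c_i).
\]
\end{lemma}

\begin{proof}
For $u\in[0,1]$, let $F(u)$ be the left side with $u\lambda_i$ in place of $\lambda_i$. Let $\mathcal N_u(\cdot|x)$ be the distribution proportional to $\mathcal N(z|x)e^{u\sum_j\lambda_j\ell_j(x_j,z)}$. Then $F(0)=0$ and
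\[
F'(u)=\sum_i\lambda_i\,\E_X\Pr_{z\sim\mathcal N_u(\cdot|X)}[\ell_i(X_i,z)=1].
\]
Fix $u$, $i$ and $x_{-i}$, and define weights that do not depend on $x_i$:
\[
w(z)=\Big(\min_{y\in\cX}\mathcal N(z|y,x_{-i})\Big)\,e^{u\sum_{j\ne i}\lambda_j\ell_j(x_j,z)}.
\]
By DP, $\mathcal N(z|x)$ lies between this minimum and $e^\eps$ times it. In particular $w$ is not identically zero. The unnormalized weight of $z$ in $\mathcal N_u(\cdot|x)$ is at most $e^{\eps+u\lambda_i}w(z)$ if $\ell_i(x_i,z)=1$, and at least $w(z)$ otherwise. Therefore
\[
\Pr_{z\sim\mathcal N_u(\cdot|x)}[\ell_i(x_i,z)=1]\le\beta_{\eps+u\lambda_i}(q(x)),
\qquad q(x)=\frac{\sum_zw(z)\ell_i(x_i,z)}{\sum_zw(z)}.
\]
Drawing $z$ in proportion to $w$ is a randomized predictor that reads only $x_{-i}$. Hence $\E q(X)\le c_i$, and Jensen's inequality gives $F'(u)\le\sum_i\lambda_i\beta_{\eps+u\lambda_i}(c_i)$. Finally,
\[
\int_0^1\lambda\,\beta_{\eps+u\lambda}(c)\,du=\ln\frac{1-c+ce^{\eps+\lambda}}{1-c+ce^\eps}=\psi(\lambda,c).\qedhere
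\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By post-processing, we may assume that $\mech$ outputs the guess. We prove a more general inequality. Let $P$ be any joint law of $(X,Z)$, let $s_i^P$ and $b_i^P$ be the successes and baselines under $P$, and put $\Delta=\E_P\KL(P(\cdot|X)\|\mech(\cdot|X))$. We claim that
\begin{equation}\label{eq:master}
p\sum_i\kl_+\big(s_i^P\|\beta_\eps(b_i^P)\big)\le\eps(n-m)+\Delta.
\end{equation}

Fix a value of $S$. Let $\mathcal N_S(\cdot|x_S)$ run $\mech$ with the records outside $S$ replaced by a fixed symbol. This mechanism is $\eps$-DP, and group privacy gives $\mech(z|x)\le e^{\eps(n-m)}\mathcal N_S(z|x_S)$. Thus
\[
\E_P\KL\big(P(\cdot|X)\,\|\,\mathcal N_S(\cdot|X_S)\big)\le\Delta+\eps(n-m).
\]
Apply \eqref{eq:gibbs} for each $x$ with $h(z)=\sum_{i\in S}\lambda_i\ell_i(x_i,z)$. Average over $x$ and apply Lemma~\ref{lem:mgf} to $\mathcal N_S$ and $X_S$. This gives
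\[
\sum_{i\in S}\lambda_is_i^P\le\Delta+\eps(n-m)+\sum_{i\in S}\psi(\lambda_i,c_{i,S}),
\]
where $c_{i,S}$ is the best success on target $i$ given $X_{S\setminus\{i\}}$. Now average over $S$. Since $\E[c_{i,S}\mid i\in S]=b_i^P$, concavity yields
\[
p\sum_i\big(\lambda_is_i^P-\psi(\lambda_i,b_i^P)\big)\le\Delta+\eps(n-m).
\]
Optimizing each $\lambda_i$ by \eqref{eq:dual} proves \eqref{eq:master}.

For the first assertion, let $P$ be the law of the game, so that $\Delta=0$, and use joint convexity.

For the second, let $P$ be that law conditioned on $\metric\ge vn$. Its relative entropy to the original law is $\ln(1/\kappa)$, so $\Delta\le\ln(1/\kappa)$ by the chain rule. Its mean success is at least $v$. Its $X$-marginal is at most $\dd/\kappa$ pointwise, so its mean baseline is at most $\min\{1,\bar b/\kappa\}$. Convexity and monotonicity finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
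Fix $S$. Put $g(x_S)=\min_{x_{-S}}\mech(a|x)$ and $\metric_S=\sum_{i\in S}\ell_i(X_i,z)$. Then $g(x_S)\le\mech(a|x)\le e^{\eps(n-m)}g(x_S)$, and changing one record changes $g$ by a factor of at most $e^\eps$.

Reweight the law of $X_S$ by $g$. By Bayes' rule, each indicator in $\metric_S$ then has conditional mean at most $\beta_\eps(b)$ given the other records in $S$. By averaging, the same holds given only the earlier records. Hence for $\lambda\ge0$,
\[
\E[e^{\lambda\metric_S}\mid A=a]\le e^{\eps(n-m)}\frac{\E[g(X_S)e^{\lambda\metric_S}]}{\E g(X_S)}\le e^{\eps(n-m)+m\psi(\lambda,b)}.
\]
Jensen's inequality gives $e^{\lambda p\metric}\le\E_Se^{\lambda\metric_S}$. Apply Markov's inequality and \eqref{eq:dual}.
\end{proof}

\section{$f$-DP Proofs}\label{app:f}

All three lower bounds bias the secrets towards a hidden word that a private mechanism can identify. We first build the mechanism and then the priors. Asymptotics are in $n$, with all other parameters fixed.

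\subsection{A Private Decoder}

\begin{lemma}\label{lem:f}
If $0<\eps_1<\eps(f)$, there is $\tau>0$ with the following property. Every $\eps_1$-DP mechanism whose output laws on adjacent datasets are within total variation distance $\tau$ is $f$-DP.
\end{lemma}

\begin{proof}
By the definition of $\eps(f)$ and continuity, some $\alpha_0>0$ has $f(\alpha_0)\le1-e^{\eps_1}\alpha_0$. Convexity gives the same inequality for smaller arguments, so we may assume $\alpha_0\le1/(1+e^{\eps_1})$. Put $\alpha_1=1-e^{\eps_1}\alpha_0$ and $\tau=(e^{\eps_1}-1)\alpha_0$. For a mechanism as in the statement, the type II error is at least
\[
\max\{1-e^{\eps_1}\alpha,\ 1-\tau-\alpha,\ e^{-\eps_1}(1-\alpha)\}.
\]
This is the polygon through $(0,1)$, $(\alpha_0,\alpha_1)$, $(\alpha_1,\alpha_0)$ and $(1,0)$. We have $f(\alpha_0)\le\alpha_1$, and $f(\alpha_1)\le\alpha_0$ by symmetry. So $f$ lies on or below all four vertices, and by convexity on or below the polygon.
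\end{proof}

\begin{lemma}\label{lem:decode}
Fix $0<\eps_0<\eps(f)$, $c>0$ and $\xi\in(0,1)$. Suppose that sets of datasets $C_\theta$ have pairwise distance at least $cn$, and that
\[
\max_y\sum_\theta e^{-\eps_0d(y,C_\theta)}\le e^{o(n)}.
\]
For large $n$, some $f$-DP mechanism outputs $\theta$ with probability $1-\xi$ on every dataset in $C_\theta$, for every $\theta$.
\end{lemma}

\begin{proof}
Discard empty classes. Choose $\eps_1\in(\eps_0,\eps(f))$, take $\tau$ from Lemma~\ref{lem:f}, and let $h=\min\{\tau/3,\ \xi(e^{\eps_1}-1)/6\}$. Define
\[
u_0=1-\xi,\qquad u_{j+1}=\max\{u_j-h,\ e^{-\eps_1}u_j\}.
\]
Consecutive terms differ by at most $h$ and by a factor of at most $e^{\eps_1}$. The first option is used at most $1/h$ times, so $u_j\le e^{-\eps_1(j-1/h)}$.

On input $y$, output $\theta$ with probability $u_{d(y,C_\theta)}$, and output $\bot$ with the remaining probability. All classes except one nearest class are at distance at least $cn/2$ from $y$. Their total probability is at most
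\[
e^{\eps_1/h}\,e^{-(\eps_1-\eps_0)cn/2}\,e^{o(n)}=o(1),
\]
uniformly in $y$. So for large $n$ the mechanism is well defined, and $\bot$ has probability at least $\xi/2$.

Let $y,y'$ be adjacent. The probability of each $\theta$ changes by a factor of at most $e^{\eps_1}$. Treating the nearest classes of $y$ and $y'$ separately, the absolute changes sum to at most $2h+o(1)\le3h$. Thus the total variation distance is at most $\tau$, and the probability of $\bot$ changes by a factor of at most $1+6h/\xi\le e^{\eps_1}$. Apply Lemma~\ref{lem:f}.
\end{proof}

\subsection{The Hidden-Word Prior}

Fix a rational $b_0\in(0,1)$, an integer $K$ with $b_0K$ integral, $r\in(b_0,1)$, $R>0$ and $\eps_0>0$. Let $N=e^{Rn+O(1)}$ be an integer. Draw a \emph{codebook} of independent uniform subsets $z_i(\theta)\subset[K]$ of size $b_0K$, for $i\in[n]$ and $\theta\in[N]$.

Given the codebook, let $\Theta$ be uniform on $[N]$. Independently for each $i$, the secret $Y_i$ is uniform on $z_i(\Theta)$ with probability $r$, and otherwise uniform on its complement. A guess is a list $(z_1,\dots,z_n)$ of subsets of size $b_0K$, and it succeeds on target $i$ if $Y_i\in z_i$. For $b_0=1/K$ this is exact reconstruction. Put
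\[
I=\kl(r\|b_0),\qquad\gamma(v)=\eps_0v-\zeta_{\eps_0}(b_0),\qquad w_\theta(y,S)=|\{i\in S:y_i\in z_i(\theta)\}|.
\]
When records have further fields, $w_\theta$ refers to their secret field. We will use the identity
\begin{equation}\label{eq:id}
\kl(r\|\beta_\eps(b))=\kl(r\|b)-\eps r+\zeta_\eps(b).
\end{equation}

\begin{lemma}\label{lem:code}
{\rm(a)} Fix $p\in(0,1]$ and let $|S|=pn$. Let $D_S$ be the relative entropy of the law of $Y_S$, given the codebook, to the uniform law. Then $\E D_S\le(pI-R)_+n+O(\sqrt n)$. If $R>pI$, then $\E D_S=o(1)$.

{\rm(b)} Fix $v\in[0,1]$. With probability $1-o(1)$ over the codebook, all $y\in[K]^n$ and all $S\subseteq[n]$ satisfy
\[
\sum_\theta e^{-\eps_0(v|S|-w_\theta(y,S))_+}\le2Ne^{-\gamma(v)|S|}+n^2.
\]
\end{lemma}

\begin{proof}
(a) Let $\Lambda_\theta$ be the density of $Y_S$ given $\Theta=\theta$, relative to the uniform law. At any fixed point its mean over $z(\theta)$ is $1$. Jensen's inequality over the codewords other than $z(\Theta)$ gives
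\[
\E D_S=\E\ln\Big(\frac1N\sum_\theta\Lambda_\theta(Y_S)\Big)\le\E\ln\big(1+\Lambda_\Theta(Y_S)/N\big).
\]
Here $\ln\Lambda_\Theta(Y_S)$ is a sum of $pn$ bounded i.i.d.\ variables of mean $I$. The first bound follows from $\ln(1+e^t)\le\ln2+t_+$. If $R>pI$, Hoeffding's inequality shows that $\Lambda_\Theta/N$ is exponentially small outside an event of exponentially small probability. On that event the logarithm is $O(n)$. This gives the second bound.

(b) The summands $V_\theta$ are independent and lie in $[0,1]$. Since $w_\theta(y,S)$ is binomial with parameters $|S|$ and $b_0$, we have $\E V_\theta\le e^{-\gamma(v)|S|}$. Also $\E e^{V_\theta}\le e^{2\E V_\theta}$. By Markov's inequality, the claim fails for a given $(y,S)$ with probability at most $e^{-n^2}$. There are $(2K)^n$ such pairs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

The upper bound is Theorem~\ref{thm:upper}. For the lower bound, it suffices to show $W_f(p,b)\ge U(\beta_\eps(b),\eps(1-p)/p)$ for every finite $\eps\in(0,\eps(f)]$. This covers $\eps(f)=\infty$, because $\beta_\eps(b)\to1$ as $\eps\to\infty$.

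Take any $r$ strictly between $\beta_\eps(b)$ and this value of $U$. By \eqref{eq:id} and continuity, there are $\eps_0\in(0,\eps)$, a rational $b_0\in(0,b)$, a number $v<r$ as close to $r$ as we wish, and $R$ such that
\begin{equation}\label{eq:rate}
pI<R<\eps_0(1-p)+p\gamma(v).
\end{equation}

\paragraph{Prior and design.}
Write $p=k/L$ in lowest terms, take $n$ divisible by $L$, and split $[n]$ into $L$ equal blocks. Let $S$ be the union of $k$ uniformly chosen blocks. Call a set of $k+1$ people from distinct blocks a \emph{transversal}. Independently for each transversal, give its members uniformly random residues modulo $N$, conditioned on their sum being $\Theta$. Record $X_i$ consists of $Y_i$ and all the residues given to person $i$.

\paragraph{Baseline.}
No sample contains a whole transversal. So the residues in a sample are uniform and independent of $(\Theta,Y)$. There are only $\binom Lk$ samples. By Lemma~\ref{lem:code} and the inequalities of Markov and Pinsker, we can fix a codebook that satisfies Lemma~\ref{lem:code}(b) and makes every $X_S$ within $o(1)$ of uniform in total variation. Under the uniform law every predictor succeeds with probability $b_0$. Hence $\bar b\le b_0+o(1)\le b$.

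\paragraph{Mechanism.}
Let $C_\theta$ contain the datasets in which every transversal's residues sum to $\theta$ and, in every block, at least a fraction $v$ of the secrets lie in their sets $z_i(\theta)$. By the law of large numbers, $X\in C_\Theta$ with probability $1-o(1)$. Datasets from different classes cannot agree on a transversal. Their agreements therefore lie within $k$ blocks, so the classes are at distance at least $(1-p)n$.

Fix any dataset $y$. Call $\theta$ \emph{exceptional} if the residues of some transversal sum to $\theta$ in $y$. There are at most $n^{k+1}$ exceptional values. For any other $\theta$, a dataset $x\in C_\theta$ agrees with $y$ only inside some union $S$ of $k$ blocks. Since $w_\theta(x,S)\ge vm$,
\[
d(y,x)\ge(1-p)n+(vm-w_\theta(y,S))_+.
\]
Summing over the choices of $S$ and using Lemma~\ref{lem:code}(b),
\[
\sum_\theta e^{-\eps_0d(y,C_\theta)}\le n^{k+1}+\binom Lk e^{-\eps_0(1-p)n}\big(2Ne^{-p\gamma(v)n}+n^2\big).
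\]
By \eqref{eq:rate} this is $e^{o(n)}$, so Lemma~\ref{lem:decode} supplies an $f$-DP decoder.

\paragraph{Attack.}
On output $\theta$, guess $z(\theta)$. On output $\bot$, guess arbitrarily. With probability $1-\xi-o(1)$ the attack succeeds on at least $vn$ targets. Letting $\xi\to0$ and $v\to r$ gives $W_f(p,b)\ge r$, as required.

If $k=1$, each block is within $o(1)$ of uniform. Replace each block by an exactly uniform one using a maximal coupling. This changes $X$ with probability $o(1)$ and makes the baseline exactly $b_0$, which proves the last assertion.\qed

\subsection{Proof of Theorem~\ref{thm:uniform}}

We use the following theorem of Brakensiek, Gopi and Makam~\cite{BGM}. Fix $n$, $k\le n$ and $J$, and choose evaluation points $t_1,\dots,t_n$ uniformly from a finite field $\mathbb F$. With probability tending to $1$ as $|\mathbb F|\to\infty$, the points are distinct, and for every word in $\mathbb F^n$ at most $J$ polynomials of degree less than $k$ agree with it in $k+(n-k)/(J+1)$ or more places.

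By \eqref{eq:id}, either hypothesis implies
\[
p\kl(r\|b)<\eps(1-p)+(\eps pr-\zeta_\eps(b))_+.
\]
Choose $\eps_0\in(0,\eps)$, a rational $b_0\in(0,b)$, $\delta\in(0,(1-p)/4)$ and $R$ with
\begin{equation}\label{eq:rate2}
pI<R<\eps_0(1-p-4\delta)+\gamma(pr)_+.
\end{equation}

\paragraph{Prior.}
Put $m_0=\lceil(p(1-r)+\delta)n\rceil$, $m_1=\lceil(pr+\delta)n\rceil$ and $m_2=m$. Choose a field with at least $N$ elements and embed $[N]$ in it. Take the field large enough that some evaluation points satisfy the quoted theorem for both $k=m_0+1$ and $k=m_1+1$, with $J=\lceil2/\delta\rceil$.

For $g=0,1,2$, let $Q_g(t)$ be $\Theta t^{m_g}$ plus an independent uniform polynomial of degree less than $m_g$. Let $G_i$ be the indicator of $Y_i\in z_i(\Theta)$, and set
\[
X_i=\big(Y_i,\ Q_{G_i}(t_i),\ Q_2(t_i)\big).
\]

\paragraph{Baseline.}
With probability $1-o(1)$, the sample has at most $m_g$ members with $G_i=g$, for both $g=0,1$. Conditional on any $(S,\Theta,Y)$ with this property, the last two fields of the sampled records are jointly uniform. By Lemma~\ref{lem:code}(a), we can therefore fix a codebook for which the distance of $X_S$ from uniform is $o(1)$ on average over $S$. We may also require Lemma~\ref{lem:code}(b) with $v=pr$. As before, $\bar b\le b_0+o(1)\le b$.

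\paragraph{Mechanism and attack.}
Let $C_\theta$ be the support of $X$ given $\Theta=\theta$. The third field puts different classes at distance at least $n-m$.

Fix $y$. Call $\theta$ exceptional if, for some $g\in\{0,1\}$, a polynomial of degree at most $m_g$ with $t^{m_g}$-coefficient $\theta$ matches the second field of $y$ in at least $m_g+\delta n$ places. For large $n$ there are at most $2J$ exceptional values.

Let $\theta$ be any other value, and let $x\in C_\theta$. Then $x$ agrees with $y$ in at most $m_0+\delta n$ places where $x$ has $G_i=0$. It agrees in at most $\min\{m_1+\delta n,\ w_\theta(y,[n])\}$ places where $x$ has $G_i=1$. Hence
\begin{equation}\label{eq:dist}
d(y,C_\theta)\ge(1-p-4\delta)n-2+(prn-w_\theta(y,[n]))_+.
\end{equation}
It follows that
\[
\sum_\theta e^{-\eps_0d(y,C_\theta)}\le2J+e^{2\eps_0-\eps_0(1-p-4\delta)n}\min\{N,\ 2Ne^{-\gamma(pr)n}+n^2\},
\]
which is bounded by \eqref{eq:rate2}. Lemma~\ref{lem:decode} applies, and guessing $z(\theta)$ gives $\bar s\ge(1-\xi)r$. Let $\xi\to0$.

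\paragraph{Composition.}
In case (i) we can take $R<\eps_0(1-p-4\delta)$. Write $\Theta$ as $T$ digits, each taking $\lceil e^{Rn/T}\rceil$ values. Share each digit using its own three polynomials and the same indicators $G_i$. The baseline argument is unchanged.

For each digit, group the support of $X$ by the value of that digit. These classes are at distance at least $n-m$, and all but $2J$ of them satisfy \eqref{eq:dist} without its last term. Lemma~\ref{lem:decode}, applied with $\eps_0/T$, gives an $(\eps/T)$-DP decoder for the digit. The $T$ decoders together recover $\Theta$ with probability $(1-\xi)^T$.\qed

\subsection{Proof of Theorem~\ref{thm:misspec}}

\paragraph{Upper bound.}
Let $\eps<\infty$. Under $\dd^0$, the pure DP theorem of~\cite{SAHBS} says that, given any output, $\metric$ is stochastically dominated by a sum of independent Bernoulli variables with means $\beta_\eps(\Pr_{\dd_i}[\ell_i(X_i,z)=1])$, where $z$ is the guess made on that output. By concavity, $\ln\E_{\dd^0}e^{\lambda\metric}\le n\psi(\lambda,b)$. The laws of $(X,Z)$ under the two priors have relative entropy $\KL(\dd\|\dd^0)\le\eta n$. Now \eqref{eq:gibbs} and \eqref{eq:dual} give $\kl_+(\bar s\|\beta_\eps(b))\le\eta$.

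\paragraph{Lower bound.}
As before, fix a finite $\eps\in(0,\eps(f)]$, and take $r$ with $\beta_\eps(b)<r<U(\beta_\eps(b),\eta)$. Then $\kl(r\|\beta_\eps(b))<\min\{\eta,\kl(r\|b)\}$. By \eqref{eq:id} and continuity, we can choose $\eps_0\in(0,\eps)$, a rational $b_0\in(0,b]$, numbers $v<v'<r$ close to $r$, and $R$ with
\[
\max\{0,I-\eta\}<R<\gamma(v).
\]
Take $X=Y$ and let $\dd^0$ be uniform, so that the nominal baseline is $b_0$. Define
\[
C_\theta=\{y:\ w_\theta(y,[n])\ge v'n,\ \text{ and }w_{\theta'}(y,[n])<vn\text{ for all }\theta'\ne\theta\}.
\]
These classes are at distance at least $(v'-v)n$. Averaged over the codebook, a Chernoff bound gives $\Pr[Y\notin C_\Theta]\le o(1)+Ne^{-\gamma(v)n}=o(1)$. So all but an $o(1)$ fraction of codebooks have $\Pr[Y\notin C_\Theta]=o(1)$ and satisfy Lemma~\ref{lem:code}(b). By Lemma~\ref{lem:code}(a) and Markov's inequality, a fraction bounded away from zero have $\KL(\dd\|\dd^0)\le\eta n$. Fix a codebook with all three properties.

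Since $d(y,C_\theta)\ge(vn-w_\theta(y,[n]))_+$, the sum in Lemma~\ref{lem:decode} is at most $n^2+o(1)$. The resulting decoder gives $\bar s\ge(1-\xi-o(1))v'$. Let $\xi\to0$ and $v'\to r$.\qed

\section{Relation to Existing Attack Frameworks}\label{app:related}

\subsection{Independent Targets and Informed Adversaries}

The game, the metrics and the role of $\beta_\eps$ come from Swanberg et al.~\cite{SAHBS} and Steinke, Nasr and Jagielski~\cite{SNJ}. Their proofs reveal one record at a time, and use independence to compare two conditional laws of the output. Proposition~\ref{prop:tail} combines that reasoning with an average over subsets in the manner of Janson~\cite{Jan}.

Bayesian semantics~\cite{KS} and single-target reconstruction bounds~\cite{BCH,KGK} can accommodate dependence by conditioning on all other records. That is the endpoint $p=1$, where the whole curve $f$ is useful.

\subsection{Privacy for Correlated Data}

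The failure of prior-to-posterior guarantees under dependence is well documented~\cite{KM11,Hum}. Pufferfish privacy~\cite{KM14} responds with a definition relative to a specified family of priors. Ghosh and Kleinberg~\cite{GK} bound inference about one person from a pure DP release, for positively affiliated or weakly dependent priors.

Using a random sample as the reference point goes back to zero-knowledge privacy~\cite{GLP}, which is a stronger requirement on the mechanism than DP. Lu and Sridharan~\cite{LS} measure predictive gain over a compromised part of the data and analyze it asymptotically for moment-based releases. Our bounds are non-asymptotic and apply to every pure DP mechanism.

\subsection{Information Bounds and Codes}

For the uniform design, the bound $I(X;A)\le\eps n$ (see~\cite{MMP}) and a chain rule over a random ordering, as in~\cite{RT}, give $\kl_+(\bar s\|\bar b)\le\eps/p$. Theorem~\ref{thm:upper} implies this inequality. The weaker form does not recover $\beta_\eps$ at $p=1$: for nine-digit secrets it certifies $\eps=0.84$ where the correct value is $17.8$. Lemma~\ref{lem:mgf} removes this loss by integrating the derivative of a log-moment generating function, as in Herbst's argument.

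De~\cite{De} and Rogers et al.~\cite{RRST} showed that approximate DP can leak far more information than pure DP on non-product inputs. Their work is the precursor of our case $\eps(f)=\infty$. Our constructions also use secret sharing~\cite{Sha}, Wyner's soft covering argument~\cite{Wy} for Lemma~\ref{lem:code}(a), and distance-based release~\cite{DL}. The new step is to balance the covering rate against the private decoding rate in \eqref{eq:rate}, so that the attack meets the upper bound for every $f$.

\end{document}
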